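# CONSISTENCY AND LIMIT DISTRIBUTIONS FOR THE CENTER MODE OF A UNIMODAL MAXIMUM LIKELIHOOD ESTIMATE

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

Wegman [16] estimated a unimodal density $f$ with unknown mode by maximizing the likelihood over the unimodal densities having a modal interval of a given width $\epsilon>0$. The midpoint $m_n$ of the selected interval is called the center mode. His main result, Theorem 5.1 of [16], says that $m_n$ converges with probability one to the point $m$ at which $f(m-\epsilon/2)=f(m+\epsilon/2)$. It requires that $f$ be continuous, strictly monotone on each side of the mode, and of finite entropy. The width must be fixed, and small relative to the support. No rate is given, and the case $\epsilon=0$ is left open.

A density $f$ is unimodal if it is nondecreasing to the left of some point $M$ and nonincreasing to the right of it. We use the upper semicontinuous version, allow $f(M)=\infty$, and write $\mathcal M_0$ for the interval of all modes. Some of our results assume that, for positive constants $s,b_+,b_-$,

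$$f(M)<\infty\quad\text{and}\quad f(M)-f(M\pm u)\sim b_\pm u^s\quad\text{as }u\downarrow0. \tag{1.1}$$

Under conditions of this type the minimax rate for estimating $M$ is $n^{-1/(2s+1)}$. See Has'minskii [8] for $s=2$, and Arias-Castro, Qiao and Zheng [2] for general $s$.

Wegman [17] found the limit distribution of the density estimate away from the mode, and Reiss [13] proved consistency of maximum likelihood estimates in other unimodal families. Birgé [5] and Meyer [10] proposed different estimates. The work closest to the case $\epsilon=0$ is that of Bickel and Fan [4], who leave the modal observation out of the likelihood. Under regularity conditions they obtain consistency and a rate with logarithmic factors. Shoung and Zhang [15] have results of the same kind for regression. Limit laws are known for the midpoint of the interval of given length that contains the most observations (Chernoff [6]), and for the maximum likelihood mode under log-concavity (Balabdaoui, Rufibach and Wellner [3]). We know of no earlier limit law for the center mode.

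We prove the following.

1. For every unimodal density, the center mode is strongly consistent along every sequence of widths $\epsilon_n\to\epsilon\in[0,\infty)$. It approaches $\mathcal M_0$ if $\epsilon=0$, and otherwise the set of midpoints of the most probable intervals of length $\epsilon$. For $\epsilon>0$ there is a version for arbitrary distributions (Theorems 4.1 and 4.2).
2. For small widths, including zero, the center mode satisfies a finite-sample Hellinger bound of order $(\log n)/n$, with one constant for all unimodal densities (Theorem 4.2).
3. Under (1.1), if $n\epsilon_n^{2s+1}$ has a finite positive limit, the center mode converges to $M$ at the minimax rate, with no logarithmic factor, and has a limit distribution (Theorem 5.1).
4. Under conditions on $f'$, the center mode has Chernoff's limit distribution when the width is fixed. The same holds under (1.1) when $\epsilon_n\to0$ and $n\epsilon_n^{2s+1}\to\infty$ (Theorem 5.2).

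The letters $C$ and $\kappa$ denote positive constants which may change from line to line. Probabilities are outer probabilities where necessary.

## 2. The estimate.

Let $X_1,\dots,X_n$, $n\ge2$, be independent with distribution $P$, and let $P_n$ be the empirical distribution. Fix $\epsilon\ge0$ and put $J_m=[m-\epsilon/2,m+\epsilon/2]$. Let $\mathcal I_m$ consist of the empty set and the bounded closed intervals containing $J_m$. This family is closed under finite unions and intersections. With $|I|$ the length of $I$, define for $t>0$

$$\varphi_t(I)=P_n(I)-t|I|,\qquad E_n(t,m)=\sup_{I\in\mathcal I_m}\varphi_t(I),$$

$$\Delta_n(m,m')=\int_0^\infty\{E_n(t,m)-E_n(t,m')\}\,\frac{dt}{t}.$$

Define $E$ and $\Delta$ in the same way from $P$. Enlarging an interval by a length $u$ lowers $\varphi_t$ by at most $tu$. Hence

$$0\le E_n\le1,\qquad |E_n(t,m)-E_n(t,m')|\le t|m-m'|,\qquad E_n(t,m)=0\ \text{ if }t\epsilon\ge1, \tag{2.1}$$

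and replacing $\epsilon$ by $\epsilon'$ changes $E_n$ by at most $t|\epsilon-\epsilon'|$. The same is true of $E$. In particular, $\Delta_n$ and $\Delta$ are finite and continuous when $\epsilon>0$, whatever $P$ may be.

**Lemma 2.1.** There is a largest maximizer $I_t$ of $\varphi_t$ on $\mathcal I_m$, and it decreases as $t$ increases. The function $g_m(y)=\sup\{t:y\in I_t\}$, with $\sup\emptyset=0$, is positive at every observation and satisfies $\{g_m\ge t\}=I_t$.

*Proof:* The ends of a nonempty maximizer are observations or ends of $J_m$, so only finitely many sets compete. Let $I$ and $I'$ be maximizers at levels $t\le t'$. Then

$$\varphi_t(I\cup I')-\varphi_t(I)=\varphi_t(I'\setminus I)\ge\varphi_{t'}(I'\setminus I)=\varphi_{t'}(I')-\varphi_{t'}(I\cap I')\ge0.$$

Thus $I\cup I'$ is a maximizer at level $t$, which gives the first assertion. By continuity in $t$, the set $\bigcap_{u<t}I_u$ is a maximizer at level $t$, so it equals $I_t$. For small $t$, $I_t$ contains all the observations. ∎

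**Lemma 2.2.** Let $\epsilon>0$, and let $\ell_n(m)$ be the largest log likelihood of a density whose sets $\{g\ge t\}$, $t>0$, belong to $\mathcal I_m$. Then $\ell_n(m)-\ell_n(m')=n\Delta_n(m,m')$.

*Proof:* If $g\ge0$ is bounded, integrable and positive at the observations, Fubini's theorem gives

$$\Lambda(g):=\sum_i\log g(X_i)-n\int g=n\int_0^\infty\big[\varphi_t(\{g\ge t\})-1_{\{t\le1\}}\big]\frac{dt}t. \tag{2.2}$$

Among the positive multiples of a density, $\Lambda$ is largest at the density itself. So $\ell_n(m)-n$ is the maximum of $\Lambda$ over all $g$ with level sets in $\mathcal I_m$. By Lemma 2.1, $g_m$ maximizes the integrand in (2.2) for every $t$. ∎

For $\epsilon>0$, we accordingly call $m_n$ a *center mode* if $\Delta_n(m_n,m)\ge0$ for all $m$. On an interval of values of $m$ over which no end of $J_m$ crosses an observation, $E_n(t,\cdot)$ is a maximum of affine functions, so $\ell_n$ is convex there. Hence the smallest center mode has an observation at an end of $J_m$. It is the one selected in [16].

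For $\epsilon=0$ and continuous $P$, the likelihood is infinite when $m$ is an observation. However, $\Delta_n(m,m')$ is finite when $m$ and $m'$ are both observations, since both terms of the integrand equal $1/n$ for large $t$. In this case a center mode is an observation $m_n$ with $\Delta_n(m_n,X_j)\ge0$ for all $j$. The proof of Lemma 2.2 shows that this amounts to maximizing the likelihood with the modal observation omitted, as in [4].

Unless otherwise stated, $m_n$ is any center mode.

## 3. Flattenings of the true density.

In this section $P$ has a unimodal density $f$. A bounded closed interval $K$ of positive length is a *level interval* if, for some $\theta\ge0$, we have $f\ge\theta$ almost everywhere on $K$ and $f\le\theta$ almost everywhere off $K$. By unimodality, level intervals of every length exist. They are exactly the most probable intervals of their length.

For $\epsilon>0$ let $Q(m)=P(J_m)$, and let $\mathcal M_\epsilon$ be the set of maximizers of $\Delta(\cdot,0)$. We use the latter notation for arbitrary $P$ as well.

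**Lemma 3.1.** Let $\epsilon>0$. If $m^*$ maximizes $Q$, then $E(t,m)\le E(t,m^*)$ for all $t$ and $m$. Moreover, $\mathcal M_\epsilon$ is the set of maximizers of $Q$.

*Proof:* Let $\theta$ be a level for $J_{m^*}$ and put $Q^*=Q(m^*)$. If $t<\theta$, the closure of $\{f>t\}$ belongs to $\mathcal I_{m^*}$. So $E(t,m^*)=\int(f-t)_+$, which is the largest possible value. If $t\ge\theta$ and $|I|\ge\epsilon$, then

$$P(I)-t|I|=\int_I(f-\theta)-(t-\theta)|I|\le Q^*-t\epsilon .$$

This proves the first assertion.

Now let $Q(m)<Q^*$. Since $E$ is continuous in $t$, it is enough to find one $t$ with $E(t,m)<E(t,m^*)$. If $Q^*>\theta\epsilon$, take $\theta<t<Q^*/\epsilon$. The supremum defining $E(t,m)$ is attained, and equality in the last display would force $I=J_m$ and $Q(m)=Q^*$. If $Q^*=\theta\epsilon$, take $t<\theta$ so close to $\theta$ that $\int_{J_m}(t-f)_+>0$. Then $E(t,m)<\int(f-t)_+$. ∎

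We need two modifications of $f$. For a level interval $K$, let $f_K$ equal $c_K=P(K)/|K|$ on $K$ and $f$ elsewhere. This is a unimodal density whose nonempty level sets all contain $K$.

Next let $x>M=\max\mathcal M_0$. The average $P[y,x]/(x-y)$ is nonincreasing in $y$ on $[M,x)$ and tends to zero as $y\to-\infty$. It therefore attains its maximum $c$ at some $a\le M$, and $0<c<\sup f$. From the maximality and the unimodality of $f$,

$$P[y,x]\le c(x-y)\ \text{ for }y<x,\text{ with equality at }y=a;\qquad f\le c\ \text{ off }[a,x];\qquad f(a+)\ge c. \tag{3.1}$$

Let $f^x$ equal $c$ on $[a,x]$ and $f$ elsewhere. This is a unimodal density having $x$ as a mode. It is the analogue for width zero of the conditional expectation in Theorem 3.1 of [16]. Define $f^x$ by reflection for $x<\min\mathcal M_0$, and put $f^x=f$ for $x\in\mathcal M_0$.

Write $d^2(f,g)=\int(\sqrt f-\sqrt g)^2$, so that $d^2(f,g)\le\int|f-g|$. The number $d(f,f^x)$ limits how well $x$ can be told from a mode. Indeed, $f^x$ is an $L_1$ limit of unimodal densities whose only mode is $x$, and the laws of samples of size $n$ from $f$ and $f^x$ differ in total variation by at most $\sqrt n\,d(f,f^x)$.

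## 4. Convergence of the center mode.

We begin with widths that stay away from zero.

**Theorem 4.1.** Let $P$ be any distribution on the line. For each $\epsilon>0$ the set $\mathcal M_\epsilon$ is nonempty and compact. With probability one, for every $\epsilon>0$ and every sequence of widths $\epsilon_n\to\epsilon$, the distance from $m_n$ to $\mathcal M_\epsilon$ tends to zero.

*Proof:* We work on the event that $\sup_I|P_n(I)-P(I)|\to0$, the supremum being over intervals. Choose $A>0$ with $P[-A,A]>3/4$. Let $n$ be so large that $P_n[-A,A]\ge3/4$ and $\epsilon/2\le\epsilon_n\le2\epsilon$.

For $t\le t_1=1/(8A+8\epsilon)$ we have $E_n(t,0)\ge1/2$. An interval containing $J_m$ either misses $[-A,A]$ or has length at least $|m|-A$. So for large $|m|$ we have $E_n(t,m)\le1/4$ whenever $t\ge t_0=1/(|m|-A)$. By (2.1),

$$\Delta_n(m,0)\le|m|t_0-\tfrac14\log\frac{t_1}{t_0}+\tfrac14\log\frac2{\epsilon t_1},$$

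and the right side tends to $-\infty$ as $|m|\to\infty$. Thus the center modes are eventually bounded. The same bound for $\Delta$ shows that $\mathcal M_\epsilon$ is nonempty and compact. Applied to the distribution $P_n$, it shows that center modes exist.

Suppose $m_n\to m'$ along a subsequence. By (2.1) and dominated convergence, $0\le\Delta_n(m_n,m)\to\Delta(m',m)$ for every $m$. Hence $m'\in\mathcal M_\epsilon$. ∎

With Lemma 3.1, this contains Theorem 5.1 of [16].

For small widths the bound $1/\epsilon$ on the estimate is no longer useful, and we replace it by a distribution-free inequality. From now on $P$ has a unimodal density $f$ and distribution function $F$. Call a point $y$ *clear* if $|F(y)-F(X_i)|\ge n^{-5}$ for all $i$. For an interval $A$ and a bounded monotone function $h\ge0$ on $A$, put

$$S(A,h)=\sum_{X_i\in A}\log h(X_i)-n\int_A(h-1)\,dP.$$

Call $(A,h)$ admissible if $h$ is nonincreasing and the left end of $A$ is clear, or if $h$ is nondecreasing and the right end of $A$ is clear. Let $T_n$ be the supremum of $S(A,h)$ over admissible pairs, where we also allow any one observation to be omitted from the sum.

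**Lemma 4.1.** $\Pr(T_n>32\log n)\le Cn^{-2}$, where $C$ is an absolute constant.

*Proof:* After transforming by $F$, we may assume that $P$ is uniform on $[0,1]$. There are $n+1$ samples to consider, each of size $n$ or $n-1$. Each has the law of a Poisson process of rate $n$ on $[0,1]$, conditioned on an event of probability at least $1/(e\sqrt n)$. It is therefore enough to bound $S$ for such a process, when it has at most $n$ points, outside an event of probability $Cn^{-4}$.

Continue the process beyond 1, and write its points as $U_i=(Y_1+\dots+Y_i)/n$, with $Y_i$ independent standard exponential variables. Outside an event of probability $(n+1)n^{-6}$, we have $Y_i\le6\log n$ for all $i\le n+1$.

Let $h$ be nonincreasing; the other case is the same with the order reversed. If $A$ contains no point, then $S\le6\log n$. Otherwise let it contain $U_j,\dots,U_l$. Put $h_i=h(U_i)$, and let $v/n$ be the distance from the left end of $A$ to $U_j$, so that $n^{-4}\le v\le6\log n$. Then

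$$S(A,h)\le\{\log h_j-v(h_j-1)\}+\sum_{i=j+1}^l\{\log h_i-Y_i(h_i-1)\}+6\log n.$$

The first term is at most $v-1-\log v\le10\log n$.

Let $G$ be the maximum of the middle sum over nonincreasing sequences. By the usual solution of the monotone likelihood problem (see [14]), the maximizer equals $k/\Sigma$ on each face, of length $k$ and increment $\Sigma$, of the greatest convex minorant of the walk with steps $Y_{j+1},\dots,Y_l$. So $G$ is the sum over the faces of

$$\Psi(k,\Sigma)=\Sigma-k-k\log(\Sigma/k).$$

We use the following theorem, in the form given in [1, Theorem 1]. For a walk with $N$ independent steps having a common continuous law, the unordered pairs (length, increment) of the faces are distributed as follows. The lengths are the cycle lengths of a uniform random permutation of $N$ objects. Given the lengths, the increments are independent sums of the corresponding numbers of steps.

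If $\Sigma$ is a sum of $k$ standard exponential variables, the exponential Markov inequality on each side of $k$ gives $\Pr(\Psi(k,\Sigma)>u)\le2e^{-u}$. Hence $\mathbb E e^{\Psi/2}\le3$. With $N=l-j\le n-1$,

$$\mathbb E e^{G/2}\le\mathbb E\,3^{\text{number of cycles}}=\prod_{i=1}^N\Big(1+\frac2i\Big)\le n^2.$$

Thus $\Pr(G>16\log n)\le n^{-6}$. Summing over $j$, $l$ and the two directions finishes the proof. ∎

**Lemma 4.2.** There are absolute constants $C_0$ and $C$ with the following property. Let $x>\max\mathcal M_0$, let $a$ be as in (3.1), and let $K\subset[a,x]$ be a level interval with

$$nP(K)\ge2\log n,\qquad n\,d^2(f_K,f^x)\ge C_0\log n.$$

Then, with probability at least $1-Cn^{-2}$, every center mode for every width in $[0,|K|]$ is less than $x$.

*Proof:* Outside an event of probability $Cn^{-2}$, all of the following hold:

- $T_n\le32\log n$;
- the points $a$ and $x$ are clear;
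- the values $F(X_i)$ are at least $2n^{-5}$ apart;
- some observation $X_k$ lies in $K$.

Suppose that they hold, and that $m\ge x$ is a center mode for a width $\epsilon\le|K|$.

We first remove the peak of the estimate. Let $t_1$ be the second largest of the $n$ values $g_m(X_i)$, counted with multiplicity, and put $g_1=\min(g_m,t_1)$. The interval on which $g_1$ is maximal contains $m$ and at least two observations. If it contains $x$, put $y=x$. Otherwise it lies to the right of $x$, and we choose $y$ in it with $F(y)$ midway between two consecutive values $F(X_i)$. In both cases $y\ge x$ is a clear mode of $g_1$.

Next we construct a competitor. Let $c'$ be the average of $f$ over $(x,y]$, or $f(x+)$ if $y=x$. Define

$$g_2=\begin{cases}\min(g_1,c)&\text{on }(-\infty,a),\\ f_K&\text{on }[a,x],\\ c'&\text{on }(x,y],\\ \min(g_1,c')&\text{on }(y,\infty).\end{cases}$$

We have $c'\le f(x+)\le c\le c_K$ and $c\le f(a+)$. So $\{g_2\ge t\}$ is an interval containing $K$ for $t\le c_K$, and is empty for $t>c_K$.

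Choose $m'$ with $X_k\in J_{m'}\subset K$, and put $\psi(t)=(1-nt\epsilon)_+$. For $t>t_1$ the set $\{g_m\ge t\}$ contains at most one observation. Hence, for every $t$,

$$nE_n(t,m)\le n\varphi_t(\{g_1\ge t\})+\psi(t)1_{\{t>t_1\}},$$
$$nE_n(t,m')\ge n\varphi_t(\{g_2\ge t\})+\psi(t)1_{\{t>c_K\}}.$$

Since $0\le\psi\le1$ and $g_1(X_k)\le t_1$, formula (2.2) gives

$$0\le n\Delta_n(m,m')\le\Lambda(g_1)-\Lambda(g_2)+\log_+\frac{c_K}{g_1(X_k)}. \tag{4.1}$$

This includes $\epsilon=0$, for which $m'=X_k$.

Let $g_3$ equal $c$ on $[a,x]$ and $g_2$ elsewhere, so that $\int g_3=\int g_2$. Put $h=g_1/g_3$, with $0/0=1$. If $c'=0$, then $P(x,\infty)=0$ and the region to the right of $x$ contributes at most zero to (4.1), so we discard it. On each of the intervals $A$ in the definition of $g_2$, the pair $(A,h)$ is admissible, and

$$\int_A(g_1-g_3)\ge\int_A(h-1)\,dP. \tag{4.2}$$

To see (4.2) on $(-\infty,a)$, note that $h\ge1$, $g_1-g_3=c(h-1)$ and $f\le c$ there. On $[a,x]$, (3.1) says that $c-f$ has integral zero over the whole interval and a nonnegative integral over each final segment. As $h$ is nondecreasing, $\int_a^x(h-1)(c-f)\ge0$. The same two arguments, with $c'$ in place of $c$, apply on $(y,\infty)$ and $(x,y]$, since $f$ is nonincreasing there.

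The term of $X_k$ in $\Lambda(g_1)-\Lambda(g_2)$ and the last term of (4.1) add up to $\log_+(g_1(X_k)/c_K)$, which is at most $\log_+h(X_k)$. The definition of $T_n$ allows the term $\log h(X_k)$ to be either kept or omitted. Therefore (4.1) and (4.2) yield

$$0\le128\log n+\sum_{i\ne k}\log\frac{f^x(X_i)}{f_K(X_i)}. \tag{4.3}$$

Neither $m$ nor $\epsilon$ appears in (4.3). Both $f^x$ and $f_K$ are constant on $K$, and $f=f_K$ off $K$. Consequently

$$\int\sqrt{f^x/f_K}\,dP=\int\sqrt{f^xf_K}=1-\tfrac12d^2(f_K,f^x).$$

By Markov's inequality, the probability that (4.3) holds for some $k$ is at most $n^{65}\exp\{-(n-1)d^2(f_K,f^x)/2\}$. This is at most $n^{-2}$ if $C_0$ is large enough. ∎

**Theorem 4.2.** Let $f$ be any unimodal density.

i. With probability one, for every sequence of widths $\epsilon_n\ge0$ tending to zero, the distance from $m_n$ to $\mathcal M_0$ tends to zero.

ii. There is an absolute constant $C$ such that, if $2(\log n)/n\le\alpha<1$, the following holds with probability at least $1-Cn^{-2}$. For every width $\epsilon\ge0$ with $\sup_mP(J_m)\le\alpha$, every center mode satisfies
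$$d^2(f,f^{m_n})\le C\alpha.$$

iii. If (1.1) holds and $\epsilon_n\to0$ is nonrandom, then with probability one, uniformly over the center modes for all widths in $[0,\epsilon_n]$,
$$m_n-M=O\big(\epsilon_n+(n^{-1}\log n)^{1/(2s+1)}\big).$$

*Proof:* By reflection it suffices to treat deviations to the right.

For i, fix a rational $x>\max\mathcal M_0$ and let $K$ be the closure of $\{f>c\}$. This is a level interval in $[a,x]$. As $c_K>c$, we have $d(f_K,f^x)>0$. Now apply Lemma 4.2 and the Borel–Cantelli lemma.

For ii, take a level interval $K$ with $P(K)=\alpha$. The widths in question are at most $|K|$, and $d^2(f,f_K)\le2\alpha$. Let $\mathcal X$ be the set of $x>\max\mathcal M_0$ with $d^2(f,f^x)>C\alpha$, where $C>2$.

If $x\in\mathcal X$, then $K\subset[a,x]$. For otherwise the level of $K$ is at most $c$, so $\{f>c\}\subset K$ up to a null set, and $d^2(f,f^x)\le2\int(f-c)_+\le2\alpha$. The triangle inequality gives $d(f_K,f^x)\ge(\sqrt C-\sqrt2)\sqrt\alpha$. For large $C$, Lemma 4.2 therefore applies to each $x\in\mathcal X$. The event that some center mode is at least $x$ increases as $x$ decreases. So the union of these events over $\mathcal X$ obeys the same probability bound.

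For iii, let $\rho=\max\{\epsilon_n,(n^{-1}\log n)^{1/(2s+1)}\}$. Let $K$ be a level interval of length $\rho$, and let $x=M+B\rho$ with $B$ a large constant. Since $M\in K$, we have $f(M)-f\le C\rho^s$ on $K$. At least half of $[a,x]$ is at distance $B\rho/4$ or more from $M$, so $f(M)-c\ge\kappa(B\rho)^s$ for large $n$. Here $C$ and $\kappa$ do not depend on $B$. For large $B$ it follows that $K\subset\{f>c\}\subset[a,x]$ and

$$d^2(f_K,f^x)\ge\rho(\sqrt{c_K}-\sqrt c)^2\ge\kappa B^{2s}\rho^{2s+1}\ge C_0n^{-1}\log n.$$

Also $nP(K)\ge2\log n$ for large $n$. Lemma 4.2 and the Borel–Cantelli lemma apply again. ∎

In Theorem 4.1 and in part i, the widths may depend on the data. With $\epsilon=0$, part ii gives $nd^2(f,f^{m_n})\le C\log n$ with high probability. This is within a factor $\log n$ of the limitation noted at the end of Section 3.

## 5. Limit distributions for the center mode.

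In this section the widths are nonrandom. Put $\nu_n=P_n-P$. Let $W$ be two-sided standard Brownian motion, and write $W([a,b])=W(b)-W(a)$. We first record two standard facts.

**Lemma 5.1.** Let $w_n\to0$ and $nw_n\to\infty$. Suppose that $P[x_n-u,x_n+u]\le Cu$ for all $u>0$, and that $f(x_n+w_ny)\to\theta_0>0$ locally uniformly in $y$.

i. For each $\beta>1/2$ there are $\xi_n=O_P(1)$ such that, for all $u\ge0$ and all intervals $I\subset[x_n-u,x_n+u]$,
$$|\nu_n(I)|\le\xi_n(w_n/n)^{1/2}(1+u/w_n)^\beta .$$

ii. The process $(n/w_n)^{1/2}\nu_n(x_n+w_nI)$ converges in law to $\sqrt{\theta_0}\,W(I)$, uniformly over the subintervals $I$ of any bounded interval. Two such processes have independent limits if the distance between their centers, divided by $w_n$, tends to infinity.

*Proof:* Condition on the number of observations in an interval $A$. The Dvoretzky–Kiefer–Wolfowitz inequality and the variance of that number give $\mathbb E\sup_{I\subset A}|\nu_n(I)|\le C(P(A)/n)^{1/2}$. Part i follows by summing over $u=2^jw_n$, since $\sum_{j\ge0}2^{j(1/2-\beta)}<\infty$. Part ii follows by the same conditioning from Donsker's theorem and the central limit theorem for the counts. ∎

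Assume now that (1.1) holds, and that $\epsilon=\epsilon_n>0$ satisfies

$$\epsilon\to0,\qquad \{f(M)/(n\epsilon^{2s+1})\}^{1/2}\to\sigma\in[0,\infty). \tag{5.1}$$

Put $p_n(y)=\epsilon^{-s}\{f(M)-f(M+\epsilon y)\}$, and $p(\pm u)=b_\pm u^s$ for $u\ge0$. Then $p_n\to p$ locally uniformly, and $p_n$ is monotone on each half-line. For some $u_0>0$,

$$\kappa|y|^s\le p_n(y)\le C|y|^s\qquad\text{for }|y|\le u_0/\epsilon. \tag{5.2}$$

Define

$$N_n(I)=\epsilon^{-s-1}\nu_n(M+\epsilon I),\qquad Z_n(I)=N_n(I)-\int_Ip_n,\qquad Z(I)=\sigma W(I)-\int_Ip.$$

Let $V_z=[z-\frac12,z+\frac12]$. Let $e(\tau,z)$ be the supremum of $Z(I)-\tau|I|$ over the empty set and the bounded closed intervals containing $V_z$. Define $e_n$ in the same way from $Z_n$, for $\tau>-f(M)\epsilon^{-s}$. Finally put

$$\Gamma(z)=\int_{-\infty}^\infty\{e(\tau,z)-e(\tau,0)\}\,d\tau,\qquad \Gamma_n(z)=\int\{e_n(\tau,z)-e_n(\tau,0)\}\,\omega_n(\tau)\,d\tau,$$

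where $\omega_n(\tau)=f(M)/\{f(M)+\epsilon^s\tau\}$. The substitution $t=f(M)+\epsilon^s\tau$ shows that $\Gamma_n(z)$ is a positive constant times $\Delta_n(M+\epsilon z,M)$. So the center modes are the points $M+\epsilon z$ with $z$ maximizing $\Gamma_n$.

Let $m^*$ maximize $Q$, and put $z_n^*=(m^*-M)/\epsilon$. Then $|z_n^*|\le\frac12$, and $z_n^*$ tends to the unique minimizer $z_0$ of $\int_{V_z}p$. This is the point of $(-\frac12,\frac12)$ with $p(z_0-\frac12)=p(z_0+\frac12)$.

Fix $\beta$ with $\frac12<\beta<\min(1,s+\frac12)$.

**Lemma 5.2.** There are positive constants $C_1,C_2,u_1$, and for each $\xi>0$ a number $\rho_0$, with the following property. Suppose that $|N_n(I)|\le\xi(1+u)^\beta$ for all $u$ and all intervals $I\subset[-u,u]$. Let $\rho_0\le\rho\le u_1/\epsilon$, and put $B=\xi(1+C_2\rho)^\beta$. Then:

i. For $\tau\le-C_1\rho^s$, the function $e_n(\tau,\cdot)$ is constant on $[-\rho,\rho]$.

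ii. For $\tau\ge-C_1\rho^s$ and $|z|\le\rho$, every interval attaining $e_n(\tau,z)$ lies in $[-C_2\rho,C_2\rho]$. If also $\tau>0$, then $e_n(\tau,z)\le(B-\tau)_+$.

iii. $\Gamma_n(\pm\rho)<\Gamma_n(z_n^*)$.

The same holds for $\sigma W,e,\Gamma,z_0$ in place of $N_n,e_n,\Gamma_n,z_n^*$, with no upper bound on $\rho$.

*Proof:* We take $u_1$ so small that (5.2) applies at each fixed multiple of $\rho$ used below, and that $\omega_n\le2$ for $\tau\ge-C_1\rho^s$. We take $\rho_0\ge1$ large.

Choose $C_1$ with $p_n\le(C_1-1)\rho^s$ on $[-3\rho,3\rho]$. If $\tau\le-C_1\rho^s$, every interval $I\subset[-3\rho,3\rho]$ of length at least $\rho$ has

$$Z_n(I)-\tau|I|\ge\rho^{s+1}-\xi(1+3\rho)^\beta>0.$$

An interval containing $V_z$ whose left end exceeds $-2\rho$ is therefore improved by moving that end to $-3\rho$. The same applies on the right. So the best nonempty interval contains $[-2\rho,2\rho]$, and i follows.

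Choose $C_2\ge4$ with $p_n(y)\ge(C_1+1)\rho^s$ for $|y|\ge C_2\rho/2$. Let $\tau\ge-C_1\rho^s$. If an interval has right end $b>C_2\rho$, its part beyond $C_2\rho/2$ contributes at most $-\rho^sb/2+\xi(1+b)^\beta<0$, and removing that part improves it. The left end is treated alike. For the remaining intervals $Z_n(I)\le B$ and $|I|\ge1$. This proves ii.

Let $e_n^0$ be $e_n$ with $N_n$ replaced by zero. Part ii applies to both functions, so $|e_n-e_n^0|\le B$ for $\tau\ge-C_1\rho^s$ and $|z|\le\rho$. By Lemma 3.1, $e_n^0(\tau,\rho)\le e_n^0(\tau,z_n^*)$ for every $\tau$.

We make this last inequality quantitative. Choose $\kappa_1\in(0,C_1)$ with $p_n(y)\ge2\kappa_1\rho^s$ for $|y|\ge\rho/2$, and let $-\kappa_1\rho^s\le\tau\le-\kappa_1\rho^s/2$. The interval $\{p_n<|\tau|\}$ contains $V_{z_n^*}$ and lies in $[-\rho/2,\rho/2]$. Hence, by (5.2),

$$e_n^0(\tau,z_n^*)=\int(|\tau|-p_n)_+\ge\kappa\rho^{s+1}.$$

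An interval containing $V_\rho$ that misses $\{p_n<|\tau|\}$ has value at most zero. One that meets this set contains $[\rho/2,\rho]$, which contributes at most $-\kappa_1\rho^{s+1}/2$. Thus $e_n^0(\tau,\rho)\le e_n^0(\tau,z_n^*)-\kappa\rho^{s+1}$ for these $\tau$.

We have $1\le\omega_n\le2$ on $[-C_1\rho^s,0]$, and $\omega_n\le1$ for $\tau>0$. Integration gives

$$\Gamma_n(\rho)-\Gamma_n(z_n^*)\le-\kappa\rho^{2s+1}+4C_1\rho^sB+B^2/2.$$

This is negative for large $\rho$, because $\beta<s+\frac12$. The point $-\rho$ is treated alike. For $Z$ the argument is unchanged, since the proof of Lemma 3.1 applies to $-p$ in place of $f$. ∎

The maximizer of $\Gamma$ need not be a single point, because the fitted plateau may be longer than the prescribed width. To describe it, let $I_\tau(z)$ be the largest set attaining $e(\tau,z)$. As in Lemma 2.1, these sets decrease in $\tau$ and are continuous from the left. Put

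$$\mu(z)=\max_{I\supset V_z}Z(I)/|I|,\qquad \Pi(z)=I_{\mu(z)}(z).$$

Then $\Pi(z)$ is the largest interval attaining $\mu(z)$, and $I_\tau(z)$ is empty for $\tau>\mu(z)$. Every nonempty $I_\tau(z)$ contains $\Pi(z)$. Therefore

$$V_{z'}\subset\Pi(z)\quad\text{implies}\quad\Gamma(z')\ge\Gamma(z). \tag{5.3}$$

Define $\mu_n$ and $\Pi_n$ from $Z_n$ in the same way. Then (5.3) also holds for $\Pi_n$ and $\Gamma_n$.

**Lemma 5.3.** If $\sigma=0$, the only maximizer of $\Gamma$ is $z_0$. If $\sigma>0$, then with probability one there is an interval $\Pi$ such that:

i. $z$ maximizes $\Gamma$ if and only if $V_z\subset\Pi$, and in that case $\Pi(z)=\Pi$;

ii. every proper closed subinterval $I$ of $\Pi$ with $|I|\ge1$ has $Z(I)/|I|<Z(\Pi)/|\Pi|$.

*Proof:* The case $\sigma=0$ is the argument of Lemma 3.1 applied to $-p$. Let $\sigma>0$. Almost every path of $\sigma W$ satisfies the hypothesis of Lemma 5.2 for some $\xi$, so $\Gamma$ is continuous and has a nonempty compact set of maximizers.

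For a smooth function $\chi$ with compact support, put $Z^v(I)=Z(I)+v\int_I\chi$. By the Cameron–Martin theorem, $Z^v$ and $Z$ have equivalent laws. Suppose that, for each path, some property holds for $Z^v$ at only countably many $v$. Fubini's theorem then shows that $Z$ has that property with probability zero. We use this principle twice.

For positive integers $\rho$ and $T$, consider

$$\max_{|z|\le\rho}\int_{-T}^\infty e(\tau,z)\,d\tau,$$

computed from $Z^v$. This is a finite convex function of $v$, so it is almost surely differentiable at $v=0$. Each $z$ attaining the maximum at $v=0$ gives the subgradient $\int G_z\chi$, where $G_z=\int_{-T}^\infty1_{I_\tau(z)}\,d\tau$. Let $\chi$ run through a countable set dense in $L_2$. We conclude that almost surely, for all $\rho$ and $T$, all such $z$ have the same $G_z$ almost everywhere.

Take $\rho$ large, and then $T$ large. By Lemma 5.2, these $z$ are exactly the maximizers of $\Gamma$, and $\Pi(z)$ is the interval on which $G_z$ is maximal. So $\Pi(z)$ is the same interval $\Pi=[a,b]$ for all of them. With (5.3), this proves i.

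Put $\mu=Z(\Pi)/|\Pi|$. A subinterval of $\Pi$ of length at least one contains $V_z$ for some maximizer $z$, so its average is at most $\mu$. Suppose that a proper subinterval $[a',b']$ of length at least one has average $\mu$. We may assume $a'>a$, the case $b'<b$ being symmetric.

Choose a rational $q$ with $\max(a,a'-1)<q-\frac12<a'$. Then $V_q\subset\Pi$, so $\Pi(q)=\Pi$ and $\mu(q)=\mu$. Also $a'$ is interior to $V_q$. Choose a closed interval $H$ with rational ends which contains $a'$ and lies in the interior of $V_q$. Then

$$\max\{Z([y,y'])-\mu(q)(y'-y):\ y\in H,\ y'\in\Pi(q),\ y'\ge y+1\}=0. \tag{5.4}$$

For fixed $q$ and $H$, take $\chi$ supported in the interior of $V_q$, with $\int\chi=0$ and $\int_y^\infty\chi=1$ for $y\in H$. Passing to $Z^v$ leaves $\mu(q)$ and $\Pi(q)$ unchanged, and adds $v$ to the left side of (5.4). So (5.4) has probability zero. There are only countably many pairs $q,H$, and ii follows. ∎

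In either case the maximizers of $\Gamma$ form a compact interval $[z^-,z^+]$.

**Theorem 5.1.** Let $f$ be unimodal and satisfy (1.1), and let the widths satisfy (5.1). Let $m_n^-$ and $m_n^+$ be the smallest and largest center modes. Then

$$\epsilon_n^{-1}(m_n^--M,\ m_n^+-M)\ \to\ (z^-,z^+)\quad\text{in law}.$$

In particular, if $n^{1/(2s+1)}\epsilon_n\to\epsilon_0\in(0,\infty)$, then every center mode is within $O_P(n^{-1/(2s+1)})$ of $M$, and $n^{1/(2s+1)}(m_n^--M)\to\epsilon_0z^-$ in law.

*Proof:* By Theorem 4.2, with probability tending to one all center modes are within $u_1$ of $M$. So we may maximize $\Gamma_n$ over $|z|\le u_1/\epsilon$ only.

Let $N_n(y)$ be the cumulative function of $N_n$ that vanishes at zero. By Lemma 5.1, $N_n(y)(1+|y|)^{-\beta}$ converges in law to $\sigma W(y)(1+|y|)^{-\beta}$, uniformly on the whole line. Here part i of that lemma, with an exponent between $\frac12$ and $\beta$, controls large $|y|$. By the almost sure representation theorem, we may assume that the convergence holds along almost every path.

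Along such a path Lemma 5.2 applies with a single $\xi$. The maximizers of $\Gamma_n$ are bounded by part iii, and $\Gamma_n\to\Gamma$ locally uniformly by parts i and ii. Hence every limit point of maximizers lies in $[z^-,z^+]$. This settles the case $\sigma=0$.

Let $\sigma>0$ and let $z_n$ maximize $\Gamma_n$. The numbers $\mu_n(z_n)\ge Z_n(V_{z_n})$ are bounded below, so the intervals $\Pi_n(z_n)$ are bounded, by Lemma 5.2 ii. Suppose that $z_n\to z$ and $\Pi_n(z_n)\to I$ along a subsequence. By locally uniform convergence, $I$ contains $V_z$ and has average $\mu(z)$. Thus $I\subset\Pi(z)=\Pi$, and Lemma 5.3 ii gives $I=\Pi$.

Therefore $\Pi_n(z_n)\to\Pi$. By (5.3), every $z'$ with $V_{z'}\subset\Pi_n(z_n)$ maximizes $\Gamma_n$. The extreme maximizers consequently tend to $z^-$ and $z^+$. ∎

When $\sigma=0$ the limit is a constant, and a finer scale is needed. We treat this case together with that of a fixed width. Let $[L,R]=J_{m^*}$ be a most probable interval of length $\epsilon=\epsilon_n$, and consider two sets of assumptions.

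**(A)** The width $\epsilon>0$ is fixed, $f$ is differentiable at $L$ and $R$, and $f'(L)>f'(R)$.

**(B)** Condition (1.1) holds, $f$ is differentiable on a punctured neighborhood of $M$, and $f'(M\pm u)\sim\mp sb_\pm u^{s-1}$ as $u\downarrow0$. Also $\epsilon_n\to0$ and $n\epsilon_n^{2s+1}\to\infty$.

In both cases $f(L)=f(R)$ and $f'(L)\ge0\ge f'(R)$, for large $n$. Suppressing the index $n$, put

$$\theta=f(L),\qquad D=f'(L)-f'(R),\qquad \gamma=\frac{Q(m^*)}\epsilon-\theta,\qquad r=\Big(\frac{8\theta}{nD^2}\Big)^{1/3},$$

and let $\lambda=\log(1+\gamma/\theta)$.

Under (A), $D>0$ implies $\theta>0$ and $\gamma>0$. It also implies that $m^*$ is unique, for a second maximizer of $Q$ would force $f=\theta$ on intervals adjoining both $L$ and $R$. Under (B), since $z_n^*\to z_0\in(-\frac12,\frac12)$, we have $\theta\to f(M)$, $\gamma\asymp\epsilon^s$ and $D\asymp\epsilon^{s-1}$. So in both cases

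$$\lambda\asymp\gamma\asymp D\epsilon,\qquad r/\epsilon\to0,\qquad nr\to\infty, \tag{5.5}$$

and, uniformly for $u=o(\epsilon)$,

$$f(L+u)=\theta+f'(L)u+o(D|u|),\qquad f(R+u)=\theta+f'(R)u+o(D|u|). \tag{5.6}$$

Since $(r/n)^{1/2}=Dr^2/\sqrt{8\theta}$, Lemma 5.1 with exponent one provides $\xi_n=O_P(1)$, $\xi_n\ge1$, such that

$$|\nu_n(I)|\le\xi_nDr(r+u) \tag{5.7}$$

for every interval $I$ within distance $u$ of $L$, or within distance $u$ of $R$.

The next lemma shows that near $m^*$ the log likelihood is, to first order, a multiple of $Q_n(m)=P_n(J_m)$.

**Lemma 5.4.** Assume (A) or (B), and let $\eta_n\to0$. Uniformly in $|\delta|\le\eta_n\epsilon$, with $m=m^*+\delta$ and $\rho=r+|\delta|$,

$$\Delta_n(m,m^*)=\lambda\{Q_n(m)-Q_n(m^*)+o_P(D\rho^2)\}.$$

*Proof:* Put $k=(\epsilon/\rho)^{1/3}$ and $w=kD\rho$. Then $k\to\infty$ and $w=o(\gamma)$, uniformly in $\delta$. We may therefore assume $k>16\xi_n$ and $w<\theta/2$.

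Call an interval *local* if it lies within $2\rho$ of $L$ or within $2\rho$ of $R$. By (5.6), $|f-\theta|\le3D\rho$ on local intervals for large $n$. With (5.7), this gives

$$|\varphi_t(I)-(\theta-t)|I||\le15\xi_nD\rho^2\qquad\text{for local }I. \tag{5.8}$$

We split the integral defining $\Delta_n$ into three ranges.

First let $t\le\theta-w$. By (5.8), $\varphi_t$ is positive on local intervals of length at least $\rho$. An interval containing $J_m$ or $J_{m^*}$, with left end greater than $L-\rho$, is thus improved by moving that end to $L-2\rho$. The same holds on the right. So the best nonempty interval for either center contains both $J_m$ and $J_{m^*}$, and $E_n(t,m)=E_n(t,m^*)$.

Next let $|t-\theta|\le w$. An interval containing one of $J_m$ and $J_{m^*}$ can be made to contain the other by adding a local interval of length at most $\rho$. By (5.8), $|E_n(t,m)-E_n(t,m^*)|\le2kD\rho^2$. This range contributes

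$$O(wkD\rho^2)=O(D^2\epsilon\rho^2/k)=o(\lambda D\rho^2).$$

Finally let $t\ge\theta+w$, and let $m'$ be $m$ or $m^*$. Off $J_{m'}$ we have $f\le\theta+3D\rho<t$. If $I$ is an interval of length $u$ adjoining $J_{m'}$ from outside, (5.7) gives

$$\varphi_t(I)\le-(k-3)D\rho u+\xi_nDr(\rho+u)\le-\tfrac12kD\rho u+\xi_nDr\rho.$$

This is negative for $u>2\xi_nr/k$. So the gain from extending $J_{m'}$ on one side is at most the supremum of $|\nu_n(I)|$ over local intervals of length at most $2\xi_nr/k$.

This supremum is $o_P(D\rho^2)$ uniformly in $\delta$. Indeed, fix $B>1$. For $\rho\ge Br$ it is at most $3\xi_nD\rho^2/B$, by (5.7). For $\rho\le Br$ it is $o_P(Dr^2)$, by Lemma 5.1 ii and the continuity of $W$. Now let $B\to\infty$.

Put $\Phi(q)=\int_{\theta+w}^\infty(q-t\epsilon)_+\,dt/t$. We have shown that

$$\Phi(Q_n(m'))\le\int_{\theta+w}^\infty E_n(t,m')\frac{dt}t\le\Phi\big(Q_n(m')+o_P(D\rho^2)\big).$$

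By (5.5), $\nu_n(J_{m^*})=O_P((\epsilon/n)^{1/2})=o_P(\epsilon\gamma)$. By (5.8), $Q_n(m)-Q_n(m^*)=O_P(D\rho^2)=o_P(\epsilon\gamma)$. So all the arguments of $\Phi$ above are of the form $\epsilon\{\theta+\gamma+o_P(\gamma)\}$. For such arguments

$$\Phi'(q)=\log\frac q{\epsilon(\theta+w)}=\lambda\{1+o_P(1)\}.$$

The mean value theorem gives the result. ∎

**Theorem 5.2.** Let $f$ be unimodal, and assume (A) or (B). Then, for any choice of center modes,

$$\left(\frac{n\{f'(L)-f'(R)\}^2}{8f(L)}\right)^{1/3}(m_n-m^*)\ \to\ \operatorname*{arg\,max}_z\,\{W(z)-z^2\}\quad\text{in law}.$$

*Proof:* We have $m_n-m^*=o_P(\epsilon)$. Under (A) this follows from Theorem 4.1 and Lemma 3.1. Under (B) it follows from Theorem 5.1 with $\sigma=0$, since $z_n^*\to z_0$. Choose $\eta_n\to0$ so slowly that $r=o(\eta_n\epsilon)$ and $\Pr(|m_n-m^*|\le\eta_n\epsilon)\to1$.

By (5.6) and Lemma 5.4, uniformly for $|\delta|\le\eta_n\epsilon$,

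$$\lambda^{-1}\Delta_n(m^*+\delta,m^*)=-\tfrac12D\delta^2+\{\nu_n(J_{m^*+\delta})-\nu_n(J_{m^*})\}+o_P\big(D(r+|\delta|)^2\big). \tag{5.9}$$

By (5.7), the term in braces is at most $2\xi_nDr(r+|\delta|)$ in absolute value. The left side is nonnegative at $\delta=m_n-m^*$. It follows that $m_n-m^*=O_P(r)$.

Now put $\delta=rz$ and divide (5.9) by $Dr^2/2=(2\theta r/n)^{1/2}$. Lemma 5.1 ii, applied at $L$ and at $R$, shows that the resulting process converges in law, locally uniformly, to $W(z)-z^2$. This limit is continuous and almost surely has a unique maximizer [9, Lemma 2.6]. The maximizers $(m_n-m^*)/r$ are bounded in probability, so they converge in law to the maximizer of the limit [9, Theorem 2.7]. ∎

## 6. Summary.

For every unimodal density and every convergent sequence of widths, the center mode is strongly consistent for the set $\mathcal M_\epsilon$ belonging to the limiting width. No condition on continuity, entropy or support is needed. The case $\epsilon=0$ raised in [16] is included, with the infinite factor of the likelihood omitted.

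As an example, let $f$ be unimodal and twice continuously differentiable near $M$, with $f''(M)<0$, and let $\epsilon_n\to0$. The results are then as follows.

| Width | Behavior of the center mode |
|---|---|
| $n\epsilon_n^5\to\infty$ | $(n\epsilon_n^2)^{1/3}(m_n-m^*)$ tends in law to a multiple of Chernoff's variable |
| $n\epsilon_n^5$ has a finite positive limit | $n^{1/5}(m_n^--M)$ tends in law to a multiple of $z^-$ |
| $n\epsilon_n^5\to0$, including $\epsilon_n=0$ | $m_n-M=O((n^{-1}\log n)^{1/5})$ with probability one |

In the last range we have only an upper bound. We have neither removed the logarithm nor obtained a limit law there.

## 7. Acknowledgements.

Several ideas used here belong to others. The quantity $E_n$ is a constrained form of the excess mass of Müller and Sawitzki [11]. The link between excess mass and order-restricted maximum likelihood, which underlies Section 2, is due to Polonik [12]. The description of convex minorants used in Lemma 4.1 goes back to Sparre Andersen and Spitzer, and Groeneboom and Pyke [7] used this structure for statistics of uniform samples. The last step of Theorem 5.2 follows Chernoff [6] and Kim and Pollard [9]. The exclusion of ties by Gaussian shifts in Lemma 5.3 adapts a standard device, also found in [9].
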